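# A sharp smoothness threshold for the contraction of SMOTE generated patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The synthetic minority over-sampling technique (SMOTE) enlarges a scarce class by interpolating between its $N$ samples and their $K$ nearest neighbors. The generated patterns are commonly described as more contracted than the original ones. This paper determines how much smoothness that description requires as $K/N\to0$. We consider positive densities on $\mathbb R^d$, $d\ge3$, with exponentially decaying tails, whose logarithm is locally Hölder with exponent $s$ and a constant of at most polynomial growth. If $s>1/3$, SMOTE reduces the variance in every direction by an explicit amount of order $(K/N)^{2/d}$. For every $s\le1/3$, we construct densities, arbitrarily close in ratio to a Gaussian, for which SMOTE *increases* the variance in every direction whenever $K/N$ is small enough. The increase has order $(K/N)^{(1+3s)/d}$, and no larger order is possible. Gaussians themselves are contracted for all $N$, $K$ and $d$. In the plane, $1/3$ is again the threshold among positive densities that are Gaussian outside a compact set.

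**Keywords** SMOTE · Class imbalance · Covariance · Nearest neighbors · Hölder continuity

## 1 Introduction

In many classification problems, the class of interest supplies only a small share of the data. A standard remedy is SMOTE (Chawla et al., 2002), which places artificial minority patterns on segments joining nearby minority samples. A classifier treats these patterns as real, so any systematic difference between the two distributions enters its training loss.

Elreedy, Atiya and Kamalov (2024) derive the exact density of a SMOTE pattern for a general minority density. Their main qualitative observation, which follows Elreedy and Atiya (2019), is that SMOTE moves patterns inwards and contracts the class. They leave the size of the deviation for future work. It is natural to ask whether contraction holds as generally as their formula does.

We show that it does not, and we locate the point at which it fails. The average step from a sample to its neighbor, weighted by the density, splits into a gradient, a negligible divergence, and a remainder. The gradient produces the contraction, which has order $r^2$ when neighbors are at distance $r$. The remainder is *cubic* in the increments of the density, so it has order $r^{1+3s}$ for Hölder exponent $s$. The two orders meet at $s=1/3$, and the remainder can be made to point outwards at all small scales at once.

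The contributions are listed below. They concern the positive, exponentially decaying densities defined in Sect. 3.2.

- For $d\ge3$ and $s>1/3$, we prove contraction as $K/N\to0$ and find its exact leading term.
- For $d\ge3$ and $s\le1/3$, we construct densities that SMOTE expands in every direction for all small $K/N$. The order of the expansion is the largest possible.
- We show that both effects appear in a single data set with probability tending to one.
- We prove contraction of every Gaussian at every sample size. We also settle the planar case for densities that are Gaussian outside a compact set.

Section 2 reviews earlier work. Section 3 states and proves the results, Sect. 4 evaluates them on an example, and Sect. 5 concludes.

## 2 Related work

The closest work is that of Elreedy and Atiya (2019), who approximate the mean and covariance of SMOTE patterns by expanding a smooth density. Blagus and Lusa (2013) obtain a variance factor of $2/3$ by neglecting the dependence between a sample and its neighbor. Sakho et al. (2026) prove that the SMOTE distribution converges to the true one as $K/N\to0$, and they study its boundary behavior. Kamalov et al. (2026) prove convergence in probability on the line.

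Ahmad et al. (2025) bound the error in Lipschitz statistics, with a bias term of the order of the neighbor distance. Lyu et al. (2025) obtain a lower bound of that order by assuming that the first order effects do not cancel. Both works assume bounded support. For our densities and for twice differentiable statistics, we show that the first order effects always cancel, and we find the sharp order of what remains.

Ting et al. (2010) compute the drift and diffusion of a random step in the directed nearest neighbor graph for $C^2$ densities. For smooth densities, the leading term in our Theorem 1 can be anticipated from their calculation or from that of Elreedy and Atiya (2019). The new content is its validity down to exponent $1/3$, and its failure, including its sign, at that exponent.

Several tools are borrowed. The function $\Phi$ below is half the squared distance to a measure of Chazal et al. (2011), and $q$ is the associated density estimate of Biau et al. (2011). Writing a pair interaction as a divergence goes back to Irving and Kirkwood (1950). The overall plan is modeled on work on Onsager's exponent $1/3$ in fluid mechanics, namely the cubic flux estimate of Constantin et al. (1994), the lacunary example of Eyink (1994), and the endpoint analysis of Cheskidov et al. (2008). No theorem from that literature is used.

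## 3 SMOTE covariance analysis

### 3.1 SMOTE algorithm

Let $X_1,\dots,X_N$ be independent samples from the minority density $p$ on $\mathbb R^d$. One pattern is generated as follows.

1. Choose a sample $X$ uniformly.
2. Choose $Y$ uniformly among the $K$ Euclidean nearest neighbors of $X$.
3. Return $Z=X+w(Y-X)$, with $w$ uniform on $[0,1]$.

Except in Corollary 1, the distribution of $Z$ includes the randomness of the samples, as in Elreedy et al. (2024).

### 3.2 Notation

Put $\tau=K/N$. The limit $\tau\to0$ covers both fixed and growing $K$. Let $v$ be the volume of the unit ball, $\mathbb I$ the identity matrix, $e_1,\dots,e_d$ the coordinate vectors, and $\mu=EX$. Symmetric matrices are compared in the positive semidefinite order.

We consider positive densities for which, with some constants $C,c>0$ and $\gamma\ge0$,
$$
p(x)\le Ce^{-c|x|},\qquad |\log p(x+h)-\log p(x)|\le(1+|x|)^\gamma\,\omega(|h|)\quad(|h|\le1).
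$$
For $0<s\le1$, we write $p\in\mathcal H^s$ if this holds with $\omega(\delta)=C\delta^s$. We write $p\in\mathcal H^{1/3}_0$ if it holds with a bounded nondecreasing $\omega(\delta)=o(\delta^{1/3})$. Thus $\mathcal H^s\subset\mathcal H_0^{1/3}\subset\mathcal H^{1/3}$ for $s>1/3$. Finite mixtures of nondegenerate Gaussians belong to $\mathcal H^1$.

A *statistic* is a $C^2$ function $\varphi$ with bounded Hessian. Its bias is $D(\varphi)=E\varphi(Z)-E\varphi(X)$.

For $t\in(0,1)$, let $r=r_t(x)$ be the radius at which the ball $B(x,r)$ has probability $t$. Define
$$
m(x)=\frac1t\int_{B(x,r)}(y-x)p(y)\,dy,\qquad u_x(z)=\frac{p(x+rz)}{p(x)}-1,\qquad \eta(x)=\|u_x\|,
$$
where $\|\cdot\|$ is the supremum over $|z|\le1$.

Let $\theta$ be the outer unit normal of $B(x,r)$. Let $J_0,J_1,J_2$ be the integrals of $p$, $\theta p$ and $\theta\theta^Tp$ over its boundary. The integral of a continuous function over a ball is $C^1$ in the center and the radius. Hence $r$ and $m$ are $C^1$, and
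$$
\nabla r=-J_1/J_0,\qquad|\nabla r|\le1. \tag{1}
$$
The divergence of a matrix is taken row by row. Angle brackets denote the mean over a period, and $\tilde O(t)$ means $O(t\log^C(1/t))$ for some $C$.

### 3.3 Theoretical analysis of SMOTE covariance

**Theorem 1 (contraction above 1/3).** *Let $d\ge3$ and $p\in\mathcal H_0^{1/3}$. Put*
$$
\kappa_d=\frac{d+1}{3(d^2-4)v^{2/d}},\qquad c_{N,K}=\frac{\Gamma(K+1+2/d)\,\Gamma(N)}{\Gamma(K+1)\,\Gamma(N+2/d)}\asymp\tau^{2/d}.
$$
*As $\tau\to0$, every statistic satisfies*
$$
D(\varphi)=-\kappa_d\,c_{N,K}\int p^{1-2/d}\Delta\varphi+o(\tau^{2/d}).
$$
*In particular,*
$$
\operatorname{Cov}Z-\operatorname{Cov}X=-2\kappa_d\,c_{N,K}\Big(\int p^{1-2/d}\Big)\mathbb I+o(\tau^{2/d}).
$$

**Theorem 2 (expansion at and below 1/3).** *Let either $d\ge3$ and $0<s\le1/3$, or $d=2$ and $0<s<1/3$. Put $\beta=(1+3s)/d$.*

*(a) For every $p\in\mathcal H^s$ and every statistic, $D(\varphi)=O(\tau^\beta)$ as $\tau\to0$. Also $\operatorname{Cov}Z-\operatorname{Cov}X=O(\tau^\beta)$.*

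*(b) Let $p_0\in\mathcal H^1$ and $M\ge2$. There are a density $p\in\mathcal H^s$ and a number $\tau_0>0$ such that $p=p_0$ outside a compact set, $|p/p_0-1|\le1/M$ everywhere, and*
$$
\operatorname{Cov}Z-\operatorname{Cov}X\succeq M\,(K/N)^{\beta}\,\mathbb I\qquad\text{for all }N,K\text{ with }K/N\le\tau_0.
$$

**Theorem 3 (Gaussian classes and the plane).**

*(a) For every nondegenerate Gaussian in any dimension $d\ge1$, and all $1\le K<N$,*
$$
\operatorname{Cov}Z\preceq\operatorname{Cov}X-\tfrac16E(Y-X)(Y-X)^T\prec\operatorname{Cov}X.
$$

*(b) If $d=2$ and $p\in\mathcal H^{1/3}$ equals a Gaussian density outside a compact set, then $\operatorname{Cov}Z\prec\operatorname{Cov}X$ for all sufficiently small $\tau$.*

**Corollary 1 (a single data set).** *Let $d\ge3$, $0<s\le1/3$ and $p\in\mathcal H^s$. Let $\hat\Sigma_X$ and $\hat\Sigma_Z$ be the covariances of $X$ and $Z$ given $X_1,\dots,X_N$. As $\tau\to0$,*
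$$
\hat\Sigma_Z-\hat\Sigma_X=\operatorname{Cov}Z-\operatorname{Cov}X+o_P(\tau^{(1+3s)/d}).
$$
*Hence, for $d\ge3$, the contraction in Theorem 1 and the expansion in Theorem 2(b) occur in the observed data with probability tending to one.*

The proofs rest on four lemmas. The first restates the distribution studied by Elreedy et al. (2024) as a mixture.

**Lemma 1.** *Let $K\le N-2$, and let $T\sim\mathrm{Beta}(K+1,N-K-1)$ be independent of $X\sim p$. The pair $(X,Y)$ can be generated by drawing $Y$ from $p$ conditioned on $B(X,r_T(X))$.*

We write $D_t(\varphi)$ for the bias given $T=t$, so that $D(\varphi)=E\,D_T(\varphi)$.

**Lemma 2.** *Let $d\ge2$, and let $p$ be a positive continuous density. There are continuous fields $q>0$, $\Pi$ and $F$ such that, in the sense of distributions,*
$$
p\,m=\nabla H+\operatorname{div}\Pi+F,\qquad
H=\begin{cases}\frac{d}{d^2-4}(t/v)^{2/d}q^{1-2/d},&d\ge3,\\[2pt] \frac{t}{4v}\log q,&d=2.\end{cases} \tag{2}
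$$
*Wherever $\eta$ is small enough,*
$$
q=p(1+O(\eta)),\qquad\Pi=O(pr^2\eta^2),\qquad F=pr\big(\mathcal C(u_x)+O(\eta^4)\big), \tag{3}
$$
*with constants depending only on $d$. Here $\mathcal C$ is a fixed vector-valued cubic form on continuous functions on the closed unit ball. It ignores additive constants, and*
$$
|\mathcal C(u)-\mathcal C(u')|\le C(\|u\|+\|u'\|)^2\|u-u'\|. \tag{4}
$$
*If $f$ is smooth and periodic, and $A_\rho f(x)$ is its average over $B(x,\rho)$, then*
$$
\big\langle\mathcal C(f(x+\rho\,\cdot))\big\rangle=\frac{\rho}{2d}\big\langle(A_\rho f)^2\nabla f\big\rangle. \tag{5}
$$

**Lemma 3.** *Let $d\ge2$, $p\in\mathcal H^s$ and $\rho(x)=(t/(vp(x)))^{1/d}$. As $t\to0$, there are cutoffs $0\le\zeta\le1$ that eventually equal one on each compact set, and on whose supports $r\to0$, $\eta\to0$ and $r/\rho\to1$ uniformly. For every statistic,*
$$
D_t(\varphi)=\frac12\int\zeta\,\nabla\varphi\cdot F+
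\begin{cases}-\kappa_dt^{2/d}\int p^{1-2/d}\Delta\varphi+o(t^{2/d}),&d\ge3,\\ \tilde O(t),&d=2.\end{cases} \tag{6}
$$

**Lemma 4.** *For $0<s\le1/3$ and an integer $n\ge0$, let*
$$
W_n(y)=-\sum_{j\ge n}2^{-js}\sin(2^jy).
$$
*The mean over $x$ of $\mathcal C(z\mapsto W_n(x_i+\rho z_i))$ has the form $\Theta_n(\rho)e_i$. For every $0<\rho\le2^{-n}$,*
$$
\frac{\rho^{3s}}{128d}\le\Theta_n(\rho)\le C\rho^{3s},
$$
*where $C$ depends only on $d$ and $s$.*

### 3.4 Proofs of the lemmas

**Proof of Lemma 1.** Fix $X=x$, and let $I$ be the probability of $B(x,|y-x|)$. A sample at $y$ is among the $K$ nearest neighbors exactly when at most $K-1$ of the other $N-2$ samples fall in this ball. So $Y$ has conditional density
$$
\frac{N-1}{K}\,p(y)\,P\{\mathrm{Bin}(N-2,I)\le K-1\}
=p(y)(N-K-1)\binom{N-1}{K}\int_I^1t^{K-1}(1-t)^{N-K-2}dt.
$$
The right side equals $p(y)E[\mathbf 1\{I\le T\}/T]$, as required. ∎

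The factor $N-K-1$ agrees with Eq. (24) of Elreedy et al. (2024). It is printed as $N-K$ in their Theorem 1.

*Averaging over $T$.* We have $\tau\le ET\le2\tau$ and $ET^2\le6\tau^2$. The Jensen and Paley–Zygmund inequalities give $ET^a\asymp\tau^a$ for $0<a\le1$, with absolute constants. Also $ET^{2/d}=c_{N,K}$.

Given $T=t$, the density of $Y$ is at most $p/t$, so $|D_t(\varphi)|\le C/t$. For fixed $t_0$, the event $T>t_0$ has probability $O(\tau^2)$ and thus contributes $O(\tau^2)$ to $D(\varphi)$. Consequently, estimates of $D_t$ of order $t^a$ as $t\to0$ carry over to $D$, with $ET^a$ in place of $t^a$. This includes one-sided and little-$o$ estimates.

**Proof of Lemma 2.** For continuous $f$, define
$$
g_\rho(h)=\frac{(d+2)(\rho^2-|h|^2)_+}{2v\rho^{d+2}},\qquad G_\rho f=g_\rho*f,\qquad V_\rho f(x)=\int_{|k|\le\rho}k\,f(x+k)\,dk.
$$
The kernel $g_\rho$ has integral one. Direct differentiation gives
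$$
V_\rho f=\frac{v\rho^{d+2}}{d+2}\nabla G_\rho f,\qquad
\partial_\rho V_\rho f\big|_{\rho=1}=v\nabla A_1f,\qquad
\partial_\rho G_\rho f\big|_{\rho=1}=(d+2)(A_1f-G_1f). \tag{7}
$$

*Step 1: the gradient.* Put
$$
\Phi(x)=\frac1{2t}\int_{B(x,r)}|y-x|^2p(y)\,dy=\frac{r^2}2-\frac1{2t}\int(r^2-|y-x|^2)_+\,p(y)\,dy.
$$
The partial derivative of the last expression in $r$ vanishes at $r=r(x)$. Hence $\nabla\Phi=-m$. Define $q$ by
$$
\Phi=\frac{d}{2(d+2)}\Big(\frac t{vq}\Big)^{2/d}.
$$
Differentiating gives $qm=\nabla H$.

Let $a=t/(vr^d)$ and $\bar p$ be the values of $A_\rho p(x)$ and $G_\rho p(x)$ at $\rho=r(x)$, and put $\sigma=\bar p/a-1$. The second expression for $\Phi$ equals $\frac{dr^2}{2(d+2)}(1-2\sigma/d)$. Therefore, for small $\eta$,
$$
q=a(1-2\sigma/d)^{-d/2}=\bar p+\frac{d+2}{2d}\,\frac{(\bar p-a)^2}{a}+O(p\eta^3). \tag{8}
$$

*Step 2: the quadratic term is a divergence at fixed radius.* Define the matrices
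$$
S(x;h,k)=\frac14\,k(h+k)^T\int_0^1\big[f(x-k+w(h+k))-f(x-h+w(h+k))\big]^2dw,
$$
$$
P_\rho f(x)=\int_{|k|\le\rho}\int g_\rho(h)\,[S(x;h,k)-S(x;0,k)]\,dh\,dk.
$$
For smooth $f$, the fundamental theorem of calculus gives
$$
\operatorname{div}S=\frac k4\Big([f(x+h)-f(x+k)]^2-[f(x-h)-f(x-k)]^2\Big).
$$
Write $\delta_h=f(x+h)-f(x)$. Using the symmetry $(h,k)\mapsto(-h,-k)$, and then $\int_{|k|\le\rho}k\,dk=0$, we obtain
$$
\operatorname{div}P_\rho f=\frac12\int_{|k|\le\rho}\int g_\rho(h)\,k\,\big[(\delta_h-\delta_k)^2-\delta_k^2\big]\,dh\,dk=(f-G_\rho f)\,V_\rho f. \tag{9}
$$

The derivative $P'_\rho f=\partial_\rho P_\rho f$ falls only on the kernel $g_\rho$ and on the domain $|k|\le\rho$. It therefore exists, and is continuous in $(x,\rho)$, for every continuous $f$. All arguments of $f$ in $P_\rho f(x)$ lie in $B(x,\rho)$. With the oscillation taken over this ball,
$$
|P_\rho f|+\rho|P'_\rho f|\le C\rho^{d+2}(\operatorname{osc}f)^2. \tag{10}
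$$

*Step 3: variable radius.* Put $\Pi(x)=t^{-1}P_{r(x)}p(x)$. By (9) and the chain rule,
$$
\operatorname{div}\Pi=(p-\bar p)m+t^{-1}(P'_rp)\nabla r.
$$
To justify this for continuous $p$, keep the $C^1$ function $r$ fixed and approximate $p$ locally uniformly by smooth functions. Then $\Pi$ and the right side both converge locally uniformly.

Since $pm=qm+(p-\bar p)m+(\bar p-q)m$, Eq. (2) holds with
$$
F=(\bar p-q)m-t^{-1}(P'_rp)\nabla r.
$$

Write $u=u_x$, and let $A,G,P'$ denote the operators at radius one. We have $t=vr^dp(1+O(\eta))$. By scaling, (1) and (7),
$$
m=\frac{r\,\nabla Gu(0)}{d+2}+O(r\eta^2),\qquad
\nabla r=-\frac{\nabla Au(0)}d+O(\eta^2),\qquad
\frac{P'_rp}{t}=\frac{pr}{v}P'u(0)+O(pr\eta^3).
$$
Together with (8) and (10), this proves (3) with
$$
\mathcal C(u)=\Big[-\frac1{2d}(Gu-Au)^2\,\nabla Gu+\frac1{dv}(P'u)\,\nabla Au\Big](0).
$$
Here $\nabla Au(0)=v^{-1}\int_{|z|=1}z\,u(z)$. Each factor is a bounded linear or quadratic function of $u$ that ignores constants. This gives (4).

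*Step 4: the periodic mean.* By scaling, take $\rho=1$. Abbreviate $A=A_1f$ and $G=G_1f$. Differentiating (9) in $\rho$ and using (7),
$$
\operatorname{div}P'f=v\,[(f-G)\nabla A-(A-G)\nabla G].
$$
Integration by parts over a period now gives
$$
\begin{aligned}
\langle\mathcal C\rangle&=-\frac1d\Big\langle\tfrac12(G-A)^2\nabla G+A(f-G)\nabla A-A(A-G)\nabla G\Big\rangle\\
&=-\frac1d\Big\langle fA\nabla A+\nabla\big(\tfrac16G^3-\tfrac12A^2G\big)\Big\rangle=\frac1{2d}\langle A^2\nabla f\rangle.\qquad∎
\end{aligned}
$$

**Proof of Lemma 3.** Put $R=\log^2(1/t)$ and $r_*=R^{-1-\gamma/s}$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Set
$$
\zeta(x)=\psi(|x|/R)\,\psi(r(x)/r_*).
$$
By (1), $\zeta$ is $C^1$ and $|\nabla\zeta|\le C/r_*$. If $|x|\le2R$, then $\log p$ varies by $O(R^\gamma r_*^s)=o(1)$ on $B(x,2r_*)$. This gives the stated properties of $\zeta$.

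If $\zeta(x)<1$, then either $|x|>R$, or $|x|\le R$ and $r(x)>r_*$. In the latter case $t\ge\frac12p(x)vr_*^d$. Using the exponential tail in the former case, we get
$$
\sup_{\zeta<1}p=\tilde O(t),\qquad\int_{\zeta<1}(1+|x|)^4p=\tilde O(t). \tag{11}
$$
For small $t$, Eq. (1) gives $r(x)\le1+|x|$, so $|\varphi(Z)-\varphi(X)|\le C(1+|X|)^2$. Thus the part of $D_t$ weighted by $1-\zeta(X)$ is $\tilde O(t)$.

On the support of $\zeta$, the conditional second moment of $Y-x$ is $r^2(\mathbb I/(d+2)+O(\eta))$. Since $Ew=1/2$ and $Ew^2=1/3$, Taylor's formula gives
$$
E[\varphi(Z)-\varphi(x)\mid X=x,T=t]=\frac12\nabla\varphi\cdot m+\frac{r^2\Delta\varphi}{6(d+2)}+r^2\epsilon_t(x), \tag{12}
$$
where $\epsilon_t$ is uniformly bounded and tends to zero pointwise. By (2),
$$
\int\zeta\,\nabla\varphi\cdot pm=-\int H\operatorname{div}(\zeta\nabla\varphi)-\int\Pi:\nabla(\zeta\nabla\varphi)+\int\zeta\,\nabla\varphi\cdot F. \tag{13}
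$$

Let $d\ge3$. On the support of $\zeta$,
$$
|H|+|\Pi|\le Cpr^2\le C't^{2/d}p^{1-2/d}.
$$
The terms containing $\nabla\zeta$ are $\tilde O(t)$ by (11). Since $p^{1-2/d}$ is integrable, dominated convergence applies to the other terms without $F$, after division by $t^{2/d}$. The terms with $\Pi$ and $\epsilon_t$ vanish in the limit. The coefficient of $(t/v)^{2/d}\int p^{1-2/d}\Delta\varphi$ is
$$
-\frac{d}{2(d^2-4)}+\frac1{6(d+2)}=-\frac{d+1}{3(d^2-4)}.
$$

Let $d=2$. On the support of $\zeta$ we have $pr^2=O(t)$ and $t\le q\le C$, so $H=\tilde O(t)$. This support has area $O(R^2)$. Hence all terms without $F$ are $\tilde O(t)$. ∎

**Proof of Lemma 4.** Splitting the series where $2^j|h|$ passes one gives, uniformly in $n$,
$$
|W_n(y+h)-W_n(y)|\le C|h|^s,\qquad|W_n|\le C2^{-ns}. \tag{14}
$$
The upper bound follows from (4) and (14).

Averaging over a ball of radius $\rho$ multiplies $\sin(2^jx_i)$ by $\alpha_j=\alpha(2^j\rho)$, where
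$$
\alpha(\lambda)=\frac1v\int_{|z|\le1}\cos(\lambda z_1)\,dz.
$$
On $[0,1]$, the function $\alpha$ is decreasing and at least $1/2$. Also $|\alpha(\lambda)|\le C/\lambda$.

The mean of $\cos(2^ly)\sin(2^jy)\sin(2^ky)$ is $1/4$ if $\{j,k\}=\{l,l+1\}$. It is $-1/4$ if $j=k=l-1$, and zero otherwise. Apply (5) to the partial sums of $W_n$, and pass to the limit by (4). This gives
$$
\Theta_n(\rho)=\frac{2^{-s}\rho}{4d}\sum_{j\ge n}b_j\,\alpha_j(\alpha_j-\alpha_{j+1}),\qquad b_j=2^{j(1-3s)}.
$$

Let $l\ge n$ be the largest integer with $2^l\rho\le1$. The terms with $j<l$ are nonnegative. For $j\ge l$, use
$$
\alpha_j(\alpha_j-\alpha_{j+1})\ge\tfrac12(\alpha_j^2-\alpha_{j+1}^2).
$$
The weights $b_j$ are nondecreasing because $s\le1/3$, and $b_j\alpha_{j+1}^2\to0$. Summation by parts therefore bounds the sum below by
$$
\tfrac12b_l\alpha_l^2\ge b_l/8\ge\rho^{3s-1}/16.
$$
The lower bound follows. ∎

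### 3.5 Proofs of the theorems

For a unit vector $\xi$, put $\varphi_\xi(x)=(\xi\cdot(x-\mu))^2$. Then $\Delta\varphi_\xi=2$ and
$$
\xi^T(\operatorname{Cov}Z-\operatorname{Cov}X)\xi=D(\varphi_\xi)-D(\xi\cdot x)^2. \tag{15}
$$
These statistics range over a bounded subset of a finite dimensional space. By linearity, the error terms below are uniform in $\xi$.

**Proof of Theorems 1 and 2(a).** On the support of $\zeta$, we have $\eta\le2(1+|x|)^\gamma\omega(r)$. By (3) and (4),
$$
|\nabla\varphi\cdot F|\le C(1+|x|)^{1+3\gamma}\,p\,r\,\omega(r)^3.
$$

In Theorem 1, the right side is at most
$$
Ct^{2/d}(1+|x|)^{1+3\gamma}p^{1-2/d}\,\omega(r)^3/r.
$$
The last factor tends to zero uniformly, so the integral of $\zeta\nabla\varphi\cdot F$ is $o(t^{2/d})$.

In Theorem 2(a), the right side is at most $Ct^\beta(1+|x|)^{1+3\gamma}p^{1-\beta}$. Its integral is $O(t^\beta)$ because $\beta<1$. The other terms of (6) are also $O(t^\beta)$.

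In both cases, average (6) over $T$ and apply (15), where the squared term has smaller order. ∎

**Proof of Theorem 2(b).**

*Step 1: the density.* Let $\mu_0$ be the mean of $p_0$. Fix a nonzero smooth $\chi\ge0$ supported in the unit ball. For $0<\delta\le1/4$, put
$$
\chi_i(x)=\chi\big((x-\mu_0-e_i)/\delta\big),\qquad i=1,\dots,d.
$$
These functions have disjoint supports. Take a smooth $\chi_0$ supported in $B(\mu_0,1/4)$ with $\int p_0\chi_0=1$. For $\Lambda>0$, define
$$
p(x)=p_0(x)\Big(1+\Lambda\sum_{i=1}^d\chi_i(x)W_n(x_i)-\lambda_n\chi_0(x)\Big), \tag{16}
$$
where $\lambda_n$ makes the integral equal to one.

We will choose $\delta$ first, then $\Lambda$, then $n$. By (14), once $\delta$ and $\Lambda$ are fixed, every large $n$ gives $|p/p_0-1|\le1/M$, $|\mu-\mu_0|\le\delta$ and $p\in\mathcal H^s$. All three parameters remain fixed as $t\to0$.

*Step 2: the local form of $F$.* Let $\Omega=B(\mu_0,3)$. On the support of $\zeta$ outside $\Omega$, the balls $B(x,r)$ miss the perturbation. There $\eta\le C(1+|x|)^\gamma r$, so $|F|\le C(1+|x|)^\gamma pr^2\eta^2$. The contribution of this region to (6) is $o(t^{2/d})$ for $d\ge3$ and $\tilde O(t)$ for $d=2$. Both are $o(t^\beta)$.

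Put $\varepsilon=t^{1/d}$ and $a_i=\Lambda p_0\chi_i/p$. Uniformly on $\Omega$, we have $r=\rho(1+o(1))\asymp\varepsilon$. By (14), and since $p_0$ and the cutoffs in (16) are locally Lipschitz,
$$
u_x(z)=\sum_ia_i(x)\big[W_n(x_i+\rho(x)z_i)-W_n(x_i)\big]+o(\varepsilon^s).
$$
At most one $a_i(x)$ is nonzero. Since $\varepsilon^{1+3s}=t^\beta$, Eqs. (3) and (4) give
$$
F(x)=p\rho\sum_ia_i^3\;\mathcal C\big(z\mapsto W_n(x_i+\rho(x)z_i)\big)+o(t^\beta). \tag{17}
$$

*Step 3: averaging the oscillations.* We claim that, for every fixed continuous $f$ supported in $\Omega$,
$$
\int f(x)\,\mathcal C\big(z\mapsto W_n(x_i+\rho(x)z_i)\big)\,dx=e_i\int f(x)\,\Theta_n(\rho(x))\,dx+o(\varepsilon^{3s}). \tag{18}
$$
The increments inside $\mathcal C$ are $O(\varepsilon^s)$. By (4), changing them by $o(\varepsilon^s)$ changes both $\mathcal C$ and its period mean by $o(\varepsilon^{3s})$.

Choose $n'$ with $2^{-n'}\asymp\sqrt\varepsilon$, and tile space by cubes of side $2\pi2^{-n'}$. We make two changes of the permitted size.

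- Replace $W_n$ by $W_{n'}$. Their difference has Lipschitz constant $O(2^{n'(1-s)})$, so the increments change by $O(\varepsilon^{(1+s)/2})=o(\varepsilon^s)$.
- On each cube, replace $\rho(x)$ by its value at the center. This changes $\rho$ by $o(\varepsilon)$, and hence the increments by $o(\varepsilon^s)$.

We may also freeze $f$ on each cube, by uniform continuity. The side of a cube is a period of $W_{n'}$, so the two modified integrals in (18) agree exactly on every cube. This proves (18).

*Step 4: the sign.* Put $\nu_i=p\,a_i^3\rho\,\Theta_n(\rho)$. Since $\rho/\varepsilon$ does not depend on $t$, Eqs. (17) and (18) give
$$
\frac12\int\zeta\,\nabla\varphi_\xi\cdot F=\sum_i\xi_i\int\xi\cdot(x-\mu)\,\nu_i(x)\,dx+o(t^\beta). \tag{19}
$$
Lemma 4 and the bounds $1/2\le p/p_0\le2$ show that, for small $t$, we have $\nu_i\ge0$ and
$$
c_1\Lambda^3\delta^dt^\beta\le\int\nu_i\le c_2\Lambda^3\delta^dt^\beta.
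$$
The constants $c_1,c_2>0$ depend only on $p_0,\chi,d,s$.

On the support of $\nu_i$ we have $|x-\mu-e_i|\le2\delta$. The sum in (19) is therefore at least
$$
(c_1-2d\delta c_2)\Lambda^3\delta^dt^\beta.
$$
Fix $\delta$ so that the bracket is at least $c_1/2$.

For $d\ge3$, the contraction term in (6) is at least $-c_3t^\beta$, where $c_3=4\kappa_d\int p_0^{1-2/d}$. For $d=2$, put $c_3=0$. Then
$$
D_t(\varphi_\xi)\ge\big(\tfrac12c_1\delta^d\Lambda^3-c_3-o(1)\big)t^\beta.
$$
The limiting coefficient does not depend on $n$, and it is as large as we please for large $\Lambda$. Fix $\Lambda$ large in terms of $M$, and then fix $n$ as in Step 1. Average over $T$ and apply (15). Its squared term is $O(\tau^{2\beta})$ by part (a), which completes the proof. ∎

**Proof of Theorem 3(a).** Translate and rotate so that $\mu=0$ and $\operatorname{Cov}X=\operatorname{diag}(\lambda_i)$. By reflection in each coordinate, $Y$ and $Z$ have mean zero and diagonal covariance. Integrating over $w$ gives
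$$
\operatorname{Cov}Z=\tfrac12(\operatorname{Cov}X+\operatorname{Cov}Y)-\tfrac16E(Y-X)(Y-X)^T. \tag{20}
$$
The last matrix is positive definite because $(X,Y)$ has a density. It remains to show that $EY_i^2\le\lambda_i$. Equality holds for $K=N-1$, so assume $K\le N-2$ and condition on $T=t$.

By (1), the map $x\mapsto x+m(x)=t^{-1}\int_{B(x,r)}y\,p(y)\,dy$ has Jacobian
$$
\frac rt\Big(J_2-\frac{J_1J_1^T}{J_0}\Big).
$$
This matrix is positive semidefinite by the Cauchy–Schwarz inequality. Thus the $i$th component of the map is bounded and nondecreasing in $x_i$, and Gaussian integration by parts gives
$$
EX_iY_i=\lambda_i\,E\Big[\frac rt\Big((J_2)_{ii}-\frac{(J_1)_i^2}{J_0}\Big)\Big].
$$
The divergence theorem for the field $y\mapsto(y_i-x_i)p(y)e_i$ on $B(x,r)$ gives
$$
E(Y_i-X_i)Y_i=\lambda_i-\lambda_i\,E\Big[\frac rt(J_2)_{ii}\Big].
$$
Adding the two identities,
$$
EY_i^2=\lambda_i-\lambda_i\,E\,\frac{r\,(J_1)_i^2}{tJ_0}\le\lambda_i. \tag{21}
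$$
The assertion thus holds given $T=t$, and we average over $T$. ∎

**Proof of Theorem 3(b).** Suppose that $p$ equals a Gaussian density $p_G$ outside $B(0,R_0)$. Fix a smooth compactly supported cutoff $\zeta_0$ equal to one on $B(0,R_0+1)$.

If $|x|>R_0+1$, then $B(x,|x|-R_0)$ avoids the perturbation. It also contains a unit ball inside $B(0,R_0+2)$, so its probability is bounded below. Hence, for small $t$, the part of $D_t(\varphi)$ weighted by $1-\zeta_0(X)$ is the same for $p$ and $p_G$.

On the support of $\zeta_0$, under either density, $r^2=O(t)$ and $\eta^3=O(r)$. By Lemma 2, $H$, $\Pi$ and $F$ are all $O(t)$ there. Equations (12) and (13), with $\zeta_0$ in place of $\zeta$, show that the two biases differ by $O(t)$. The conditional form of part (a) then gives
$$
D_t(\varphi_\xi)\le-\tfrac16E_{p_G}\big[(\xi\cdot(Y-X))^2\mid T=t\big]+O(t).
$$

Uniformly in $\xi$ and locally uniformly in $x$,
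$$
t^{-1}p_G(x)\,E_{p_G}\big[(\xi\cdot(Y-x))^2\mid X=x,T=t\big]\to\frac1{4\pi}.
$$
This limit has infinite integral over the plane, so $D_t(\varphi_\xi)/t\to-\infty$ uniformly in $\xi$. Average over $T$ and apply (15). ∎

**Proof of Corollary 1.** Let $\hat D(\varphi)$ be the bias given the samples, so that $E\hat D(\varphi)=D(\varphi)$. It is $(NK)^{-1}$ times a sum over the directed neighbor edges.

Let $r_i$ be the distance from $X_i$ to its $(K+1)$st neighbor, and put $L_i=(1+|X_i|+r_i)r_i$. An edge from $X_i$ to any of its $K+1$ nearest neighbors contributes at most $CL_i$ in absolute value. Let $\hat D_j$ be the same normalized sum, recomputed without $X_j$. Writing $i\to j$ for a neighbor edge,
$$
|\hat D-\hat D_j|\le\frac{C}{NK}\Big(KL_j+\sum_{i\to j}L_i\Big).
$$

We use two standard facts. Almost surely, a point is among the $K$ nearest neighbors of at most $C_dK$ other points (Devroye et al., 1996, Chap. 11). Since $\hat D_j$ does not depend on $X_j$, the Efron–Stein inequality gives $\operatorname{Var}\hat D\le\sum_jE(\hat D-\hat D_j)^2$ (Boucheron et al., 2013, Theorem 3.1). With the Cauchy–Schwarz inequality, these yield
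$$
\operatorname{Var}\hat D\le C\,EL_1^2/N.
$$

The pair $(X_1,r_1)$ has the distribution of $(X,r_T(X))$. For $T=t\le t_0$, with $t_0$ small, Lemma 3 and (11) bound the conditional mean of $L_1^2$ by $Ct^{2/d}$. Moreover,
$$
r_1^8\le\frac1{N-K-1}\sum_j|X_j-X_1|^8,
$$
so $EL_1^4$ is bounded for small $\tau$. By the Cauchy–Schwarz inequality, the event $T>t_0$ contributes $O(\tau)$ to $EL_1^2$.

The standard deviation of $\hat D$ is therefore $O(\tau^{1/d}N^{-1/2})$. This is $o(\tau^{2/d})$, since $1/N\le\tau$ and $d\ge3$. Finally, with $\bar X$ the sample mean,
$$
\xi^T(\hat\Sigma_Z-\hat\Sigma_X)\xi=\hat D(\varphi_\xi)-\hat D(\xi\cdot x)\big(2\xi\cdot(\bar X-\mu)+\hat D(\xi\cdot x)\big).
$$
The last product is $O_P(\tau^\beta)\,o_P(1)$ by Theorem 2(a). Comparison with (15) proves the corollary. ∎

## 4 Examples and results

We compare two of the formulas on the standard Gaussian with $d\ge3$. The comparison is analytic and is not used in the proofs.

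Here $\int p^{1-2/d}=2\pi(d/(d-2))^{d/2}$, so Theorem 1 gives
$$
\operatorname{Cov}Z=\Big(1-4\pi\kappa_d\Big(\frac d{d-2}\Big)^{d/2}c_{N,K}\Big)\mathbb I+o(\tau^{2/d}).
$$

The exact identities (20) and (21) give a separate route to this constant. Substitute the leading approximations $r\approx\rho$, $J_0\approx dt/r$ and $J_1\approx-tx$. The loss of variance per coordinate becomes
$$
\Big(\frac1{2(d-2)}+\frac1{6(d+2)}\Big)\int p\rho^2=2\kappa_d\,t^{2/d}\int p^{1-2/d},
$$
in agreement with Theorem 1.

Table 1 collects the conclusions for positive Hölder densities that equal a Gaussian outside a compact set.

**Table 1** Effect of SMOTE on the covariance for small $K/N$

| Hölder exponent | $d=2$ | $d\ge3$ |
|---|---|---|
| $s>1/3$ | always contracts | always contracts, at order $(K/N)^{2/d}$ |
| $s=1/3$ | always contracts | can expand, at sharp order $(K/N)^{2/d}$ |
| $0<s<1/3$ | can expand, at sharp order $(K/N)^{(1+3s)/2}$ | can expand, at sharp order $(K/N)^{(1+3s)/d}$ |

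## 5 Conclusions and future work

For positive, exponentially decaying densities in dimension at least three, the asymptotic contraction of SMOTE patterns is guaranteed exactly when the Hölder exponent exceeds $1/3$. In that range, the synthetic patterns also understate the mean of every convex, non-affine statistic for small $K/N$. At exponent $1/3$, an arbitrarily small relative perturbation can turn contraction into expansion in all directions. This is so even for a Gaussian, which is itself contracted at every sample size.

The threshold results are asymptotic, and the value of $K/N$ at which they take effect depends on the density. They do not cover densities that jump at the boundary of their support, such as the uniform disk used by Elreedy et al. (2024). Finding the boundary term, and extending the cubic decomposition to SMOTE variants that choose samples unequally, remain open.
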